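# A short proof of Szulkin's minimax theorems for C¹ perturbations of convex functions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — Szulkin's Mountain Pass Theorem concerns functions $I=\Phi+\psi$ on a real Banach space, with $\Phi$ of class $C^1$ and $\psi$ convex, proper and lower semicontinuous, which satisfy a Palais-Smale condition. We prove it under the original hypotheses by iterating one continuous mapping, obtained from a partition of unity. The proof uses no flow, no variational principle and no passage to the epigraph. The same mapping yields Szulkin's linking and saddle point theorems and, for even $\Phi$ and $\psi$, his two multiplicity theorems.

## INTRODUCTION

In [14] Szulkin extended the Mountain Pass Theorem of Ambrosetti and Rabinowitz [2], and several related results, to functions $I=\Phi+\psi$ on a real Banach space $X$, where $\Phi\in C^1(X,\mathbb R)$ and $\psi:X\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous. Critical points are the solutions of $-\Phi'(u)\in\partial\psi(u)$, and a condition of Palais-Smale type is assumed. Our aim is to give a simpler proof of these theorems.

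The difficulty, as explained in [14], is that points at a noncritical level may accumulate at a critical point of lower level. Szulkin constructs a small deformation near a compact set, treating such critical points separately and estimating how much $I$ may increase. He then applies Ekeland's principle in an auxiliary space of paths with movable end points. This scheme is still in use, see [1] and [15, Appendix A].

A second proof comes from the theory of Degiovanni and Marzocchi [8] and Corvellec, Degiovanni and Marzocchi [7]. One first develops critical point theory for continuous functions on complete metric spaces, and then applies it to the height function on the epigraph of $I$. For this one has to estimate the weak slope on and above the graph and to lift the minimax class; the lifting is written out in [12, Theorem 3.8]. Closest in spirit to the present paper is the work of Byeon, Ikoma, Malchiodi and Mari [4]. In order to weaken the Palais-Smale condition, they refine Szulkin's deformation lemma and replace Ekeland's principle by an iteration of deformations.

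We need neither that lemma nor the metric theory. Suppose that no point with $a\le I\le b$ is almost critical. We construct a continuous mapping $T$ and a continuous real function $G$ such that, for some $\varepsilon>0$,

$$
I(Tu)+\varepsilon\|Tu-u\|<G(u)<\max\{I(u),a\}\qquad\text{whenever } I(u)\le b. \tag{$*$}
$$

Since the right-hand side is $\max\{I,a\}$ rather than $I$, critical points below the level $a$ need no special treatment. Both $T$ and $G$ may be taken constant near any given point, and one partition of unity joins these constants. The continuity of $G$ then makes up for the discontinuity of $I$. It forces each orbit of $T$ below the level $a$, uniformly on compact sets, and the Mountain Pass Theorem follows.

Several ingredients are borrowed. Averaging test points by a partition of unity, and using a low critical point as its own test point, are ideas of [14, Section 2]. Linearizing $\Phi$ while keeping $\psi$ is the basis of the proximal gradient method [10]. Lemma 2.1 combines the selection argument of Browder [3] with the insertion of a continuous function between two semicontinuous ones, as in Dowker [9]. The summation along an orbit is the one familiar from Caristi's theorem [5]. The topological arguments in Sections 3 and 4 are classical [2] [6] [11] [14]. Our contribution is the inequality $(*)$ and its use in place of the earlier deformation results.

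Section 1 fixes the terminology and Section 2 constructs $T$. The Mountain Pass Theorem is proved in Section 3, followed by the linking and saddle point theorems. Section 4 treats even functions. Beyond elementary calculus, the proof of the Mountain Pass Theorem uses only the fact that each open covering of a metric space has a subordinate locally finite continuous partition of unity (a consequence of Stone's theorem [13]). No result of [14] is assumed.

## 1. PRELIMINARIES

Throughout, $X$ is a real Banach space and $I$ satisfies

(H) $I=\Phi+\psi$, with $\Phi\in C^1(X,\mathbb R)$ and $\psi:X\to(-\infty,+\infty]$ convex, lower semicontinuous (l.s.c.) and not identically $+\infty$.

Put $D(\psi)=\{\psi<+\infty\}$. Given $\varepsilon\ge0$, we call $u$ *$\varepsilon$-critical* if $u\in D(\psi)$ and

$$
\langle\Phi'(u),v-u\rangle+\psi(v)-\psi(u)\ge-\varepsilon\|v-u\|\qquad\forall v\in X. \tag{1}
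$$

The *critical points* are the $0$-critical ones. Let $K_c$ be the set of critical points with $I(u)=c$; the number $c$ is a *critical value* if $K_c\neq\emptyset$. The compactness condition of [14] reads:

(PS) If $u_n$ is $\varepsilon_n$-critical, $\varepsilon_n\to0$ and $I(u_n)\to c\in\mathbb R$, then $(u_n)$ has a convergent subsequence.

We write $I_c$ for the closed set $\{I\le c\}$, $B_s(u)$ for the open ball with centre $u$ and radius $s$, and $B_s=B_s(0)$. A *deformation* of $W\subset X$ is a family of mappings $\eta_t:W\to W$, $0\le t\le1$, jointly continuous in $(t,u)$, with $\eta_0=\mathrm{id}$.

**1.1. LEMMA.** — *Assume (H) and (PS), and let $c\in\mathbb R$. Then $K_c$ is compact. If $N\supset K_c$ is open (possibly empty) and $\varepsilon>0$ is small enough, then $N$ contains every $2\varepsilon$-critical point $u$ with $|I(u)-c|\le\varepsilon$.*

*Proof.* — Both assertions follow if every sequence as in (PS) has a subsequence converging to a point of $K_c$. By (PS) we may suppose that $u_n\to u$. Then $\psi(u_n)\to c-\Phi(u)$, and (1) gives in the limit

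$$
\Phi(u)+\langle\Phi'(u),v-u\rangle+\psi(v)\ge c\qquad\forall v\in X.
$$

The choice $v=u$ shows that $I(u)\ge c$, while $I(u)\le c$ because $I$ is l.s.c. So $I(u)=c$, and the displayed inequality says that $u$ is critical. □

## 2. DEFORMATION BY ITERATION

Only (H) is assumed in this section. Fix $\varepsilon>0$ and $a\in\mathbb R$. Let $r(u)$ be the supremum of those $s\in(0,\varepsilon]$ for which $\Phi'(B_s(u))$ has diameter at most $\varepsilon$. Since $\Phi'$ is continuous, $r(u)>0$. Inclusion of balls gives $r(u')\ge r(u)-\|u-u'\|$, so $r$ is continuous. Define

$$
M(u,v)=\begin{cases}\Phi(u)+\langle\Phi'(u),v-u\rangle+\psi(v)+2\varepsilon\|v-u\|&\text{if }\|v-u\|<r(u),\\ +\infty&\text{otherwise.}\end{cases} \tag{2}
$$

This function is convex in $v$, and $\{u:M(u,v)<\lambda\}$ is open for all $v\in X$ and $\lambda\in\mathbb R$. Clearly $M(u,u)=I(u)$, and the mean value theorem applied to $\Phi$ gives

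$$
I(v)+\varepsilon\|v-u\|\le M(u,v). \tag{3}
$$

Let

$$
U=\{u\in X:\ M(u,v)<\max\{I(u),a\}\text{ for some }v\in X\}.
$$

If $I(u)<a$, then $u\in U$: take $v=u$. If $u\in D(\psi)$ is not $2\varepsilon$-critical, then again $u\in U$. Indeed, $v=u$ is then not a global minimum of the convex function in the first line of (2), and hence not a local minimum.

**2.1. LEMMA.** — *The set $U$ is open, and there are continuous mappings $T:U\to X$ and $G:U\to\mathbb R$ such that*

$$
M(u,Tu)<G(u)<\max\{I(u),a\}\qquad\forall u\in U. \tag{4}
$$

*Proof.* — The set $U$ is the union of the sets

$$
U_{v,\lambda}=\{u\in X:\ M(u,v)<\lambda<\max\{I(u),a\}\},\qquad v\in X,\ \lambda\in\mathbb R,
$$

which are open because $I$ is l.s.c. Take a locally finite continuous partition of unity $(\sigma_i)$ on $U$, with $\sigma_i$ vanishing outside $U_{v_i,\lambda_i}$, and set

$$
Tu=\sum_i\sigma_i(u)v_i,\qquad G(u)=\sum_i\sigma_i(u)\lambda_i .
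$$

For the finitely many $i$ with $\sigma_i(u)>0$ we have $M(u,v_i)<\lambda_i<\max\{I(u),a\}$. Multiply by $\sigma_i(u)$, add, and use the convexity of $M(u,\cdot)$. □

From (3), (4) and the convexity of $M(u,\cdot)$ we obtain, for $u\in U$,

$$
I(w)\le M(u,w)\le\max\{I(u),a\}\qquad\text{for all $w$ in the segment }[u,Tu]. \tag{5}
$$

**2.2. LEMMA.** — *Let $S\subset U\cap D(\psi)$ be closed in $X$, and let $(u_n)_{n\ge0}$ be a sequence in $S$ with $u_{n+1}=Tu_n$. Then $I(u_n)<a$ for some $n$.*

*Proof.* — Otherwise (3) and (4) give

$$
I(u_{n+1})+\varepsilon\|u_{n+1}-u_n\|<G(u_n)<I(u_n)\qquad\forall n.
$$

Hence $\sum\|u_{n+1}-u_n\|\le(I(u_0)-a)/\varepsilon$, and $u_n$ converges to some $w\in S$. We have $G(u_n)>I(u_{n+1})\ge a$. Since $G$ is continuous and $I$ is l.s.c., it follows that $G(w)\ge\max\{I(w),a\}$. This contradicts (4). □

**2.3. PROPOSITION.** — *Assume (H). Let $a<b$ and $\varepsilon>0$, and suppose that no $u$ with $a\le I(u)\le b$ is $2\varepsilon$-critical. Then for each compact $A\subset I_b$ there is a deformation $\eta_t$ of $I_b$ such that*

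$$
\eta_1(A)\subset I_a\qquad\text{and}\qquad\eta_t(I_a)\subset I_a\quad\forall t\in[0,1]. \tag{6}
$$

*Proof.* — The hypothesis gives $I_b\subset U$. By (5), the mappings $T_t=(1-t)\,\mathrm{id}+tT$ take $I_b$ into $I_b$ and $I_a$ into $I_a$. By Lemma 2.2 with $S=I_b$ and by (4), the relatively open sets

$$
V_n=\{u\in I_b:\ G(T^nu)<a\},\qquad n\ge0,
$$

cover $I_b$. If $u\in V_n$, then $T^{n+1}u\in I_a$ by (3) and (4), and so $T^\ell u\in I_a$ for all $\ell>n$. Finitely many $V_n$ cover $A$. Thus $T^\ell(A)\subset I_a$ for some $\ell$, and we take $\eta_t=(T_t)^\ell$. □

## 3. MOUNTAIN PASS AND LINKING THEOREMS

The following is Theorem 3.2 of [14].

**3.1. THEOREM (Mountain Pass Theorem).** — *Assume (H), (PS) and*

*i) $I(0)=0$, and $I\ge\alpha$ on $\partial B_\rho$ for some $\alpha,\rho>0$;*

*ii) $I(e)\le0$ for some $e\notin B_\rho$.*

*Let $\Gamma$ be the set of continuous paths $f:[0,1]\to X$ from $0$ to $e$. Then*

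$$
c=\inf_{f\in\Gamma}\ \sup_{t\in[0,1]}I(f(t))
$$

*is a critical value of $I$, and $c\ge\alpha$.*

*Proof.* — Each path in $\Gamma$ meets $\partial B_\rho$, so $c\ge\alpha$. On the segment $[0,e]$, $\Phi$ is bounded and $\psi\le\max\{\psi(0),\psi(e)\}$, so $c<\infty$.

Suppose that $K_c=\emptyset$. By Lemma 1.1 with $N=\emptyset$, there is an $\varepsilon\in(0,c)$ such that Proposition 2.3 applies with $a=c-\varepsilon$ and $b=c+\varepsilon$. Choose $f\in\Gamma$ with $A=f([0,1])\subset I_b$, and let $\eta_t$ satisfy (6). Since $0,e\in I_a$, the three paths

$$
t\mapsto\eta_t(0),\qquad t\mapsto\eta_1(f(t)),\qquad t\mapsto\eta_{1-t}(e)
$$

lie in $I_a$. Traversed in this order, they join $0$ to $e$. Hence $c\le a$, a contradiction. □

The argument does not depend on the dimension of the parameter set. For a compact convex set $Q\subset X$ of finite dimension, with boundary $\partial Q$ in its affine hull, put

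$$
\Gamma(Q)=\{f\in C(Q,X):f=\mathrm{id}\text{ on }\partial Q\},\qquad c(Q)=\inf_{f\in\Gamma(Q)}\ \sup_{x\in Q}I(f(x)).
$$

**3.2. THEOREM.** — *Assume (H) and (PS). If $Q$ is as above, $\dim Q\ge1$ and $c(Q)>\sup_{\partial Q}I$, then $c(Q)$ is a critical value.*

*Proof.* — The function $\psi$ is bounded above on $\partial Q$, and by convexity on $Q$. So $c=c(Q)$ is finite. If $K_c=\emptyset$, choose $a,b$ as in the preceding proof, with $a>\sup_{\partial Q}I$. Take $f\in\Gamma(Q)$ with $A=f(Q)\subset I_b$, and let $\eta_t$ satisfy (6). Identify the parameter set $Q$, by a homeomorphism, with the closed unit ball of a norm $|\cdot|$, so that $\partial Q$ becomes the unit sphere. Set

$$
g(x)=\begin{cases}\eta_1(f(2x))&\text{if }|x|\le\frac12,\\ \eta_{2-2|x|}\big(f(x/|x|)\big)&\text{if }\frac12\le|x|\le1.\end{cases} \tag{7}
$$

Then $g\in\Gamma(Q)$ and $g(Q)\subset I_a$, which contradicts $a<c$. □

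Theorems 3.4 and 3.5 of [14] are the two cases of the next statement.

**3.3. COROLLARY.** — *Assume (H) and (PS). Let $X=X_1\oplus X_2$ with $\dim X_1<\infty$ and $X_2$ closed, and let $\rho>0$. Then $c(Q)$ is a critical value, and $c(Q)\ge\alpha$, in each of the following cases.*

*i) $Q=\{x+se:\ x\in\overline B_R\cap X_1,\ 0\le s\le R\}$ with $e\in X_2$, $\|e\|=1$ and $R>\rho$; moreover $I\le0$ on $\partial Q$ and $I\ge\alpha>0$ on $\partial B_\rho\cap X_2$.*

*ii) $Q=\overline B_\rho\cap X_1$ and $\sup_{\partial Q}I<\alpha\le\inf_{X_2}I$.*

*Proof.* — Let $P_1,P_2$ be the projections onto $X_1,X_2$, and let $f\in\Gamma(Q)$. By Brouwer's theorem, a continuous mapping of $Q$ into its linear span which fixes $\partial Q$ pointwise takes every value in $Q$.

In case i), the mapping $x\mapsto P_1f(x)+\|P_2f(x)\|e$ therefore takes the value $\rho e$, so $f(Q)$ meets $\partial B_\rho\cap X_2$. In case ii), $P_1f$ has a zero, so $f(Q)$ meets $X_2$. Thus $c(Q)\ge\alpha$, and Theorem 3.2 applies. (If $X_1=\{0\}$ in case ii), then $c(Q)=\inf I\in\mathbb R$, and one applies Lemma 1.1 and Proposition 2.3 with $A$ a single point.) □

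## 4. EVEN FUNCTIONS

For multiplicity results we need a version of Proposition 2.3 which is odd and allows $K_c\neq\emptyset$.

**4.1. PROPOSITION.** — *Assume (H) and (PS), with $\Phi$ and $\psi$ even. Let $c\in\mathbb R$ and let $N\supset K_c$ be open. If $\varepsilon>0$ is small enough, $a=c-\varepsilon^2$ and $b=c+\varepsilon^2$, then for each compact $A\subset I_b\setminus N$ there is a deformation $\eta_t$ of $X$ by odd mappings which satisfies (6).*

*Proof.* — Let $d(u)$ be the distance from $u$ to $K_c$, with $d\equiv+\infty$ if $K_c=\emptyset$. Since $K_c$ is compact, $d\ge3\delta$ outside $N$ for some $\delta>0$. By Lemma 1.1, for all sufficiently small $\varepsilon\le\min\{1,\delta/3\}$ the closed symmetric set

$$
S=I_b\cap\{d\ge\delta\}
$$

lies in the set $U$ of Section 2.

Since $M(-u,-v)=M(u,v)$, the set $U$ is symmetric. By convexity, (4) is preserved if $T$ is replaced by its odd part and $G$ by its even part. So we may assume that $T$ is odd. Choose an even continuous $\chi:X\to[0,1]$, equal to $1$ on $S$, whose closed support lies in $U$. Put $\widetilde Tu=u+\chi(u)(Tu-u)$ on $U$ and $\widetilde Tu=u$ elsewhere. The mappings $\widetilde T_t=(1-t)\,\mathrm{id}+t\widetilde T$ are odd and continuous. By (5) they take $I_a$ into $I_a$ and $I_b$ into $I_b$.

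Let $u\in A$ and $u_n=\widetilde T^nu$. We claim that

$$
I(u_i)\ge a\ \text{ for all }i<n\quad\Longrightarrow\quad\|u_n-u\|\le3\varepsilon,\ \text{ and hence }d(u_n)\ge2\delta. \tag{8}
$$

This is clear for $n=0$. For $n\ge1$, induction gives $u_i\in S$, and so $u_{i+1}=Tu_i$, for all $i<n$. By (3) and (4), the first $n-1$ steps have total length at most $(b-a)/\varepsilon=2\varepsilon$. The last step is shorter than $r(u_{n-1})\le\varepsilon$, because $M(u_{n-1},u_n)$ is finite. This proves (8).

By (8) and Lemma 2.2, there is a first $n$ with $I(u_n)<a$. For this $n$ we have $d(\widetilde T^nu)>\delta$ by (8) and $G(\widetilde T^nu)<a$ by (4). Both inequalities persist for $u'\in A$ near $u$. For such $u'$ we get $\widetilde T^nu'\in S$, and then $\widetilde T^\ell u'\in I_a$ for all $\ell>n$. By compactness, $\widetilde T^\ell(A)\subset I_a$ for some $\ell$. Take $\eta_t=(\widetilde T_t)^\ell$. □

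Let $\Sigma$ be the family of closed symmetric subsets of $X$ which omit $0$. The *genus* $\gamma(A)$ of $A\in\Sigma$ is the least $k\ge0$ for which there is an odd continuous mapping $A\to\mathbb R^k\setminus\{0\}$, and is $\infty$ if there is no such $k$. We use the following classical facts [11, Chapter 7], in which $A,B\in\Sigma$.

- If there is an odd continuous mapping $A\to B$, then $\gamma(A)\le\gamma(B)$.
- We have $\gamma(A\cup B)\le\gamma(A)+\gamma(B)$, and finite sets have genus at most $1$.
- A compact $A$ has an open symmetric neighbourhood $N$ with $\overline N\in\Sigma$ and $\gamma(\overline N)=\gamma(A)$.
- (Borsuk-Ulam) If $O$ is a bounded open symmetric neighbourhood of $0$ in $\mathbb R^k$, then every odd continuous mapping of $\partial O$ into a linear space of dimension less than $k$ has a zero.

**4.2. THEOREM.** — *Assume (H) and (PS), with $\Phi,\psi$ even and $I(0)=0$. Let $\Gamma_j$ be the family of compact sets $A\in\Sigma$ with $\gamma(A)\ge j$, and put $c_j=\inf_{A\in\Gamma_j}\sup_AI$. If $c_1,\dots,c_k$ are finite and negative, then they are critical values, and $I$ has at least $k$ pairs of nonzero critical points.*

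This is Theorem 4.3 of [14]. There $\Gamma_j$ is replaced by its closure, for the Hausdorff metric, among the compact symmetric sets. That makes no difference at negative levels. Indeed, a set $A$ in the closure with $\sup_AI<0$ omits $0$, and each neighbourhood of $A$ contains a member of $\Gamma_j$, so that $A\in\Gamma_j$.

*Proof.* — It suffices to show that $c_j=\dots=c_{j+p}=c$, with $p\ge0$ and $j+p\le k$, implies $\gamma(K_c)>p$. For then every $c_j$ is critical, and either these values are distinct or some $K_{c_j}$ is infinite.

Suppose that $\gamma(K_c)\le p$. Choose an open symmetric $N\supset K_c$ with $\overline N\in\Sigma$ and $\gamma(\overline N)\le p$, and let $a,b$ be as in Proposition 4.1. Take $B\in\Gamma_{j+p}$ with $B\subset I_b$. By subadditivity, $A=B\setminus N$ belongs to $\Gamma_j$. Let $\eta_t$ be the corresponding deformation. The set $\eta_1(A)\subset I_a$ omits $0$ because $a<0$, so it also belongs to $\Gamma_j$. Hence $c_j\le a<c$, a contradiction. □

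**4.3. THEOREM.** — *Assume (H) and (PS), with $\Phi,\psi$ even and $I(0)=0$. Let $X_1$ be a closed subspace of codimension $m$ and $X_2$ a subspace of finite dimension $k>m$. Suppose that*

*i) $I\ge\alpha$ on $\partial B_\rho\cap X_1$ for some $\alpha,\rho>0$;*

*ii) $I\le0$ on $\partial B_R\cap X_2$ for some $R>\rho$.*

*Then $I$ has at least $k-m$ pairs of critical points at which $I\ge\alpha$.*

Condition ii) holds if $I\to-\infty$ at infinity in $X_2$, so this contains Theorem 4.4 of [14]. The minimax values below are defined without assuming that the critical values are bounded below (compare [14, Remark 4.7]).

*Proof.* — Let $Q=\overline B_R\cap X_2$. For $1\le j\le k-m$ put

$$
c_j=\inf_{f,Y}\ \sup_{x\in Q\setminus Y}I(f(x)),
$$

where $f$ runs through the odd members of $\Gamma(Q)$ and $Y$ through the subsets of $Q$ with $Y\in\Sigma$ and $\gamma(Y)<j$. These numbers do not increase with $j$. As in Theorem 3.2, $c_1\le\sup_QI<\infty$.

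We first show that $c_j\ge\alpha$. Let $f,Y$ be admissible. The set $O=\{x\in Q:\|f(x)\|<\rho\}$ misses $\partial Q$, so it is a bounded open symmetric neighbourhood of $0$ in $X_2$. By Tietze's theorem and passage to the odd part, there is an odd continuous $h:Q\to\mathbb R^{j-1}$ with no zero in $Y$. Let $P:X\to X/X_1$ be the quotient mapping. Since $m+j-1<k$, the mapping $(Pf,h)$ vanishes at some $x\in\partial O$. Then $x\in Q\setminus Y$ and $f(x)\in\partial B_\rho\cap X_1$, so $I(f(x))\ge\alpha$.

As in Theorem 4.2, it remains to exclude that $c_j=\dots=c_{j+p}=c$ and $\gamma(K_c)\le p$, where $p\ge0$ and $j+p\le k-m$. Suppose this happens. Choose $N,a,b$ as in that proof, now with $a>0$. Take $f,Y$ admissible for $c_j$ with $f(Q\setminus Y)\subset I_b$, and apply Proposition 4.1 to the compact set $A=(f(Q)\cap I_b)\setminus N$. The set $Z=Y\cup f^{-1}(\overline N)$ belongs to $\Sigma$ and satisfies

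$$
\gamma(Z)<j+p,\qquad f(Q\setminus Z)\subset A.
$$

Define $g$ by (7), with $|x|=\|x\|/R$. Then $g$ is an odd member of $\Gamma(Q)$. Since $\partial Q\subset I_a$, (6) shows that $g$ maps $Q\setminus\frac12Z$ into $I_a$. As $\gamma(\frac12Z)=\gamma(Z)<j+p$, we obtain $c_{j+p}\le a<c$, a contradiction. □
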